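# When Effort Scatters: Tight Efficiency Bounds for Equal-Budget Shared Effort with a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shared effort game, players divide their budgets among projects with linear values. Each project's value is split equally among those who contribute at least a fraction $\theta\in(0,1)$ of the largest contribution. For $n$ players with equal budgets, Polevoy, Trajanovski and de Weerdt showed that every mixed or coarse correlated equilibrium attains at least $\rho_n=(1+(n-1)\theta)/n$ of the optimal welfare. We determine how far this guarantee can be improved.

For every $n\ge3$ and every $\theta$, it is tight even for the coarse correlated price of stability: some games have such equilibria, and all of them have efficiency arbitrarily close to $\rho_n$. It can be improved when there are few projects. With $m$ projects, the worst coarse correlated efficiency tends to exactly $\max\{\theta,1-(m-1)\theta\}$ as $n\to\infty$. Finally, the loss does not require correlation. With $O(\theta^{-2})$ projects and $n\to\infty$, we construct exact mixed Nash equilibria that match the guarantee for $\theta\le1/8$ and come within a factor of two of it for every $\theta$.

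**Keywords:** shared effort games, contribution threshold, price of anarchy, price of stability, coarse correlated equilibrium, complete mixability

## 1. Introduction

Joint work is often rewarded by a simple convention: everyone who did enough gets the same credit. Author lists, team bonuses and group assignments work in this way, and "enough" is usually measured against what the others did. Polevoy, Trajanovski and de Weerdt [11] model this by *shared effort games with a threshold*. A player shares in a project if she contributes at least $\theta$ times the largest contribution to it.

Without a threshold, every equilibrium is optimal. With a threshold, and with budgets within a factor $\theta$ of each other, they guarantee the fraction

$$\rho_n=\frac{1+(n-1)\theta}{n}$$

of the optimal welfare in every mixed, correlated or coarse correlated equilibrium [11, Theorem 7 and Section 5].

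There are reasons to suspect that this bound is loose. It tends to $1/n$ as $\theta\to0$, although the true value at $\theta=0$ is $1$. It ignores the number of projects. Moreover, the equilibria constructed in [11] for such budgets are all optimal.

**Example 1.** A large laboratory has one important project and several minor ones. All its members have the same amount of time, and a member is credited for a project if she does at least a tenth of the work of its main contributor. The known guarantee is about $10\%$ of the optimum. Can the other $90\%$ really be lost? Does it help to limit the number of projects, or to recommend a good equilibrium?

We show that the whole loss can occur. A player who has reached the threshold on the important project keeps only $1/n$ of whatever she adds to it. She may therefore prefer a minor project, particularly if she picks it at random, so that the others cannot cheaply claim a share.

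The difficulty is to turn this into an *exact* equilibrium. Since the threshold is relative, players want to undercut one another, and low contributions invite someone to take the entire project. The constructions must balance these two incentives.

**Our Contributions.** Budgets are equal unless stated otherwise.

- **For every $n\ge3$ and every $\theta\in(0,1)$,** the infimum of the coarse correlated price of stability is exactly $\rho_n$ (Theorem 1). Thus, selecting the best equilibrium does not improve the worst case. For two players, we prove the corresponding statement only for approximate equilibria.

- **For $m\le1/\theta$ projects,** we improve the guarantee to $1-(1-1/n)(m-1)\theta$, with an extension to unequal budgets (Theorem 2).

- **For every $m$ and $\theta$,** the worst coarse correlated efficiency tends to $\max\{\theta,1-(m-1)\theta\}$ as $n\to\infty$ (Theorem 3).

- **For many independently randomising players,** we construct exact mixed Nash equilibria in games that also have an optimal pure equilibrium (Theorem 4). Their efficiency tends to $\theta=\lim_n\rho_n$ if $\theta\le1/8$, and it is asymptotically at most $\theta(2-\theta)$ for every $\theta$.

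Section 2 gives the model. Sections 3 and 4 treat coarse correlated and mixed equilibria, respectively. We discuss related work in Section 5 and conclude in Section 6. The longer proofs are in Appendix A.

## 2. Model

We use the model of [11]. There are $n\ge2$ players with budgets $0<B_1\le\dots\le B_n$, a set $\Omega$ of $m$ projects with coefficients $\alpha_\omega>0$, and a threshold $\theta\in(0,1)$. Player $i$ chooses contributions, or *bids*, $x^i_\omega\ge0$ with $\sum_\omega x^i_\omega\le B_i$.

A player *shares* in a project if her bid is at least $\theta$ times the largest bid there. For a bid $x$ and opposing bids $z=(z_1,\dots,z_{n-1})$, let

$$\operatorname{sh}(x;z)=\begin{cases}\dfrac{x+\sum_l z_l}{\text{number of players who share}}&\text{if the bidder of $x$ shares},\\[2mm] 0&\text{otherwise}.\end{cases}$$

The utility of player $i$ is $u^i(x)=\sum_\omega\alpha_\omega\operatorname{sh}(x^i_\omega;x^{-i}_\omega)$. The social welfare is the sum of the utilities, which equals $\sum_{i,\omega}\alpha_\omega x^i_\omega$. The *efficiency* of a distribution over profiles is its expected welfare divided by the optimum $\max_\omega\alpha_\omega\cdot\sum_iB_i$.

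**Definition 1.** A distribution over profiles is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\mathbb E\,u^i(y,x^{-i})\le\mathbb E\,u^i(x)+\varepsilon$ for every player $i$ and every strategy $y$ of hers. For $\varepsilon=0$ it is a *CCE*. A CCE in which the players are independent is a *mixed Nash equilibrium*.

The *price of anarchy* (PoA) and the *price of stability* (PoS) are the infimum and the supremum of the efficiency over the equilibria. The superscripts cc and mix specify the solution concept. We construct all the equilibria that we need, without using a general existence theorem for these games.

We recall the known bound and its short proof.

**Proposition 1** ([11]). *If $B_1\ge\theta B_n$, then every CCE has efficiency at least $\rho_n$.*

*Proof.* Normalise the largest coefficient to $1$. If player $i$ bids $B_i$ on a best project, then she shares, and everyone who shares with her bids at least $\theta B_i$. With $s\le n$ sharers, she receives at least $B_i(1+(s-1)\theta)/s\ge\rho_nB_i$. Now sum over $i$. ∎

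Our examples come from one family.

**Definition 2.** For $0<\alpha<1$, the game $\Gamma(n,k,\alpha)$ has $n$ players with budget $1$, a *main* project $0$ with coefficient $1$, and $k$ *side* projects with coefficient $\alpha$.

In this game, a bid of at least $\theta$ always shares. If a distribution treats the players symmetrically, each player's expected utility equals its efficiency.

We will use the inequalities

$$x-\frac1\theta\sum_lz_l\ \le\ \operatorname{sh}(x;z)\ \le\ x+\frac x\theta\,\bigl|\{l:z_l>0\}\bigr|. \tag{1}$$

For the first, either its left side is non-positive or the bidder of $x$ is the only sharer. For the second, if she shares, then every $z_l\le x/\theta$.

Throughout, $p=1/(1+\theta)$ and $q=\theta/(1+\theta)$, and $|\nu|$ is the total mass of a measure $\nu$.

## 3. Coarse Correlated Equilibrium

### 3.1. The Price of Stability

If $\alpha\le1/n$, then investing everything in the main project is an optimal pure equilibrium of $\Gamma(n,k,\alpha)$ [11, Theorem 4]. With many side projects, the situation reverses just above $1/n$.

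**Lemma 1.** *Let $\alpha=1/n+\eta<1$, where $\eta>0$. Every $\varepsilon$-CCE of $\Gamma(n,k,\alpha)$ has efficiency at most*

$$\rho_n+\eta+\frac1\eta\Bigl(\varepsilon+\frac n{k\theta}\Bigr).$$

*Proof.* Let $e$ be the efficiency, and let $t$ be the expected average bid on the main project. Then $e\le t+\alpha(1-t)$.

Let a player deviate by bidding $\theta$ on the main project and $1-\theta$ on a uniformly random side project. The expected total of the opposing bids on that side project is at most $(n-1)/k$. Using (1) and averaging over the players gives

$$e+\varepsilon\ge\frac{\theta+(n-1)t}{n}+\alpha(1-\theta)-\frac n{k\theta}.$$

The two inequalities imply $\eta(t-\theta)\le\varepsilon+n/(k\theta)$. The claim follows from

$$e\le t+\alpha(1-t)=\rho_n+\eta(1-\theta)+(1-\alpha)(t-\theta).\qquad∎$$

It remains to show that such a game has an equilibrium. In ours, at most one player at a time bids anything other than $\theta$ on the main project. The next lemma provides the distribution of the exceptional bid. Its high values deter undercutting, and its low values bring the mean below $\theta$.

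**Lemma 2.** *Let $\eta>0$ and $c=(n-2)\theta$. There is an absolutely continuous measure $\nu$ on $[\theta^2,1]$, proportional to $\eta$, such that for all $x\in[\theta^2,1]$,*

$$I(x):=\int_{z<\theta x}(x+c+z)\,d\nu(z)=n\eta\,(x-\theta)^+,$$

$$J(x):=\int_{z>x/\theta}(x+c+z)\,d\nu(z)=\frac{n\eta}{n-1}(\theta-x)^+.$$

*Moreover, $\int(z-\theta)\,d\nu(z)$ is negative if $n\ge3$ and zero if $n=2$.*

*Proof.* For $u\in[\theta,1]$, put $T(u)=(1+\theta)u+c$. Define $\nu$ by

$$\nu([\theta^2,\theta u))=A(u):=n\eta\Bigl(1-\bigl(T(\theta)/T(u)\bigr)^p\Bigr),$$

$$\nu((u,1])=H(u):=\frac{n\eta}{n-1}\Bigl(\bigl(T(1)/T(u)\bigr)^q-1\Bigr).$$

Here $A$ increases from $0$ and $H$ decreases to $0$, so this defines a measure with a positive density. Differentiation gives

$$I'(u)=A+TA'=n\eta,\qquad \frac{d}{du}J(\theta u)=\theta H+TH'=-\frac{n\eta\theta}{n-1}.$$

Since $I$ vanishes on $[\theta^2,\theta]$ and $J$ vanishes on $[\theta,1]$, the two formulas follow.

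By Fubini's theorem, $\int I\,d\nu=\int J\,d\nu$. Therefore

$$\int(\theta-z)^+d\nu=(n-1)\int(z-\theta)^+d\nu>0,$$

which proves the last assertion. ∎

**Theorem 1.** *Let $n\ge3$, $\theta\in(0,1)$ and $\delta>0$. There are $k$ and $\alpha$ such that $\Gamma(n,k,\alpha)$ has a CCE and*

$$\rho_n\le\mathrm{PoA}^{\mathrm{cc}}\le\mathrm{PoS}^{\mathrm{cc}}\le\rho_n+\delta.$$

*Proof.* Choose $\eta\in(0,\delta/2]$ so small that $\alpha=1/n+\eta<1$ and $n|\nu|\le1$, where $\nu$ comes from Lemma 2.

With probability $1-n|\nu|$, everyone bids $\theta$ on the main project. Otherwise, one uniformly random player draws her main bid from $\nu/|\nu|$, and the others bid $\theta$. Each player puts the rest of her budget on a uniformly random side project.

The expected main bid is $t=\theta+\int(z-\theta)\,d\nu$, and $0<t<\theta$ by Lemma 2. Each player's expected utility is $e=\alpha+(1-\alpha)t$.

Consider a deviation with main bid $x$. Each opponent uses a given side project with probability at most $1/k$. By (1), the side projects pay the deviator at most

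$$\alpha(1-x)+\frac n{k\theta}.$$

Suppose that $x<\theta^2$. Since $n\ge3$, some opponent always bids $\theta$ on the main project, so the deviator gets nothing there. Her utility is at most $e-(1-\alpha)t+n/(k\theta)$.

Suppose now that $x\ge\theta^2$. Everyone shares in the main project, unless an opponent makes an exceptional bid $z$ of one of two kinds.

- If $z<\theta x$, that opponent is excluded. The deviator's fraction rises from $1/n$ to $1/(n-1)$.
- If $z>x/\theta$, the deviator is excluded.

In both cases the total bid is $x+c+z$. Any of the $n-1$ opponents may be the exceptional one, so the main project pays

$$\frac{x+(n-1)t}{n}+\frac{I(x)}n-\frac{(n-1)J(x)}n=\alpha x+(1-\alpha)t-\eta(\theta-t).$$

Her utility is therefore at most $e-\eta(\theta-t)+n/(k\theta)$.

Neither $\eta$ nor $t$ depends on $k$. Choose $k$ such that

$$\frac n{k\theta}\le\min\{(1-\alpha)t,\ \eta(\theta-t),\ \eta\delta/2\}.$$

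Then the distribution is a CCE. Proposition 1 and Lemma 1 give the bounds on all CCEs. ∎

In particular, for $n\ge3$ the worst-case efficiency really is discontinuous at $\theta=0$. It equals $1$ there and tends to $1/n$ as $\theta\downarrow0$.

**Remark 1.** For $n=2$ we have $t=\theta$, and the calculation for $x\ge\theta^2$ is unchanged. A bid $x<\theta^2$ earns at most $2|\nu|$ from the main project, which is below $(1-\alpha)\theta$ for small $\eta$. The construction is then a $2/(k\theta)$-CCE. By Lemma 1, for every $\delta>0$ and every small enough $\varepsilon>0$, some two-player game has $\varepsilon$-CCEs, all of efficiency at most $\rho_2+\delta$. We do not prove this for $\varepsilon=0$.

### 3.2. A Bounded Number of Projects

Theorem 1 uses many projects. With few projects, a player can afford to secure a share in each of them, and this yields a better guarantee.

**Theorem 2.** *If there are $m$ projects and $B_1\ge m\theta B_n$, then every CCE has efficiency at least*

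$$1-\frac{(n-1)(m-1)\,\theta B_n}{\sum_iB_i}.$$

*Proof.* Normalise $B_n$ and the largest coefficient to $1$. Number the projects $0,\dots,m-1$, with $\alpha_0=1$. Let $h_j$ be the expected average bid on project $j$. Put

$$W=\sum_j\alpha_jh_j,\qquad \bar B=\frac1n\sum_iB_i,\qquad \Delta=\bar B-W.$$

The efficiency is $1-\Delta/\bar B$, and the budget constraints give $\sum_{j\ge1}(1-\alpha_j)h_j\le\Delta$.

Fix $S\subseteq\{1,\dots,m-1\}$. Let a player deviate by bidding $\theta$ on every project in $S$ and the rest, which is at least $\theta$, on project $0$. She receives at least $1/n$ of the value of each of these projects. Summing over the players,

$$nW\ge\bar B-\sum_{j\in S}\theta(1-\alpha_j)+(n-1)\Bigl(W-\sum_{j\notin S\cup\{0\}}\alpha_jh_j\Bigr).$$

Choosing the best $S$ gives

$$\Delta\le\sum_{j\ge1}c_j,\qquad\text{where } c_j=\min\{\theta(1-\alpha_j),\ (n-1)\alpha_jh_j\}.$$

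If $c_j>0$, put $\chi=(n-1)\alpha_j/(1-\alpha_j)$. Then

$$(n-1)\theta+(1-\alpha_j)h_j\ge c_j\Bigl(\frac{n-1}{1-\alpha_j}+\frac1\chi\Bigr)=c_j\Bigl(n-1+\chi+\frac1\chi\Bigr)\ge(n+1)c_j.$$

The outer inequality also holds if $c_j=0$. Summing over $j\ge1$ yields $(n+1)\Delta\le(n-1)(m-1)\theta+\Delta$, as required. ∎

For equal budgets, the bound is $1-(1-1/n)(m-1)\theta$. It exceeds $\rho_n$ when $m\theta<1$ and equals $\rho_n$ when $m\theta=1$. For many players, the two bounds together are the exact answer.

**Theorem 3.** *Let $P(n,m,\theta)$ be the infimum of the efficiency over all CCEs of all games with $n$ players, equal budgets, $m$ projects and threshold $\theta$. For every $m\ge1$ and $\theta\in(0,1)$,*

$$\lim_{n\to\infty}P(n,m,\theta)=\max\{\theta,\ 1-(m-1)\theta\}.$$

The proof is in Appendix A.1, and its idea is the following. If $m\theta\le1$, everyone spends about $\theta$ on each nearly worthless project, and rare bids of a whole budget punish those who always spend less. If $m\theta>1$, a deviator cannot secure every project, and correlation makes each of her choices unprofitable.

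## 4. Mixed Nash Equilibrium

The preceding equilibria rely on correlation. We now construct inefficient equilibria in which the players are independent.

We take $\alpha=1/n$. A unit of effort above the threshold on the main project returns $1/n$ to its owner. We will make each side project return the same amount per unit, over the entire range of bids that are used.

For a probability measure $\mu$ on $[0,1]$, let

$$\varphi_\mu(x)=\mathbb E\operatorname{sh}(x;Z_1,\dots,Z_{n-1}),$$

where the $Z_l$ are independent with law $\mu$. Put $v(u)=(1+\theta)u-\theta$, and define a measure $\lambda$ on $[\theta^2,\theta]$ by

$$\lambda([\theta u,\theta])=v(u)^{-p},\qquad u\in[\theta,1].$$

It has an atom of mass $1$ at $\theta$ and a decreasing density elsewhere. Its total mass is $\theta^{-2p}$, and

$$\int y\,d\lambda(y)=\theta^{2q}+\theta\int_\theta^1v(u)^{-p}du=1. \tag{2}$$

The first lemma solves the problem for a single project.

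**Lemma 3.** *Fix $\theta\in(0,1)$ and $0<a\le\theta^2/4$. For all large $n$, there is a probability measure $\mu_n$ on $\{0\}\cup[\theta^2,1]$ with the following properties.*

1. *$\varphi_{\mu_n}(x)\le x$ on $[0,1]$, with equality on $\{0\}\cup[\theta^2,1]$.*
2. *The restriction of $\mu_n$ to $(0,1]$ is $(1-\xi_n)a\lambda+\tau_n$, where $0\le\xi_n\to0$ and $\tau_n$ is a non-negative measure with $|\tau_n|\to0$.*

Next, the bids on different projects must fit into one budget.

**Definition 3.** A number $\psi\in(0,1]$ is *packable* if there is a random finite list of numbers from $[\theta^2,\theta]$, always of sum at most $1$, whose expected number of entries in each Borel set $E$ is $\psi\lambda(E)$.

By (2), $\psi$ is the expected sum of the list.

**Lemma 4.** *For every $\theta\in(0,1)$, some $\psi\ge1-\theta$ is packable. If $\theta\le1/8$, then $\psi=1$ is packable.*

Both lemmas are proved in Appendix A.

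**Theorem 4.** *Fix $\theta\in(0,1)$ and an integer $k\ge4/\theta^2$, and let $\Gamma_n=\Gamma(n,k,1/n)$. Each $\Gamma_n$ has an optimal pure Nash equilibrium, and*

$$\theta\le\liminf_{n\to\infty}\mathrm{PoA}^{\mathrm{mix}}(\Gamma_n)\le\limsup_{n\to\infty}\mathrm{PoA}^{\mathrm{mix}}(\Gamma_n)\le\theta(2-\theta).$$

*If $\theta\le1/8$, then $\mathrm{PoA}^{\mathrm{mix}}(\Gamma_n)\to\theta$.*

*Proof.* If all the others bid $1$ on the main project, a player gets at most $1$, and she gets exactly $1$ by doing the same. This is the optimal pure equilibrium. The lower bound follows from Proposition 1.

Fix a packable $\psi$ and $\delta\in(0,1)$. Apply Lemma 3 with $a=(1-\delta)\psi/k$. Each player independently draws a list as follows.

- With probability $(1-\delta)(1-\xi_n)$, she draws the list of Definition 3.
- With probability $k|\tau_n|$, she draws a single entry from $\tau_n/|\tau_n|$.
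- With the remaining probability, which is at least $\delta/2$ for large $n$, her list is empty.

The list has sum at most $1$ and at most $\theta^{-2}\le k$ entries. She multiplies the entries by $b=1-\theta$ and bids them on distinct, uniformly random side projects. The rest of her budget, at least $\theta$, goes to the main project.

The expected number of entries in $E\subseteq(0,1]$ is $k\mu_n(E)$. Her bid on each side project is thus distributed as $bZ$, where $Z\sim\mu_n$. Her expected main bid is $t=1-bk\,\mathbb EZ$. Put $e=(1+(n-1)t)/n$, and note that $e\ge\theta$.

Consider a strategy $y$ with $y_0\ge\theta$. Everyone then shares in the main project, and $y_j\le b$ for every side project $j$. By Lemma 3, the utility of $y$ is

$$\frac{y_0+(n-1)t}{n}+\frac1n\sum_{j=1}^kb\,\varphi_{\mu_n}(y_j/b)\le e.$$

Equality holds for every strategy that the procedure draws.

Now let $y_0<\theta$. The deviator is excluded from the main project whenever an opponent's list is empty. That project therefore pays at most $n(1-\delta/2)^{n-1}$. A side bid $y_j\le b$ pays at most $y_j/n$. A side bid $y_j>b$ pays at most

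$$\frac{y_j+(n-1)b\,\mathbb EZ}{n}\le y_j\Bigl(\frac1n+\mathbb EZ\Bigr).$$

Since $\mathbb EZ\to a$ by (2), her utility is at most $a+o(1)$, uniformly in $y$. For large $n$ this is below $\theta\le e$.

Hence, for large $n$ we have a mixed Nash equilibrium of efficiency $e$, and

$$e\to1-(1-\theta)(1-\delta)\psi.$$

Since $\delta$ was arbitrary, $\limsup_n\mathrm{PoA}^{\mathrm{mix}}(\Gamma_n)\le1-(1-\theta)\psi$. Lemma 4 completes the proof. ∎

**Example 1 (Continued).** With three projects, every CCE of the laboratory attains at least $80\%$ of the optimum, and this is tight for large laboratories. With ten projects, the worst case tends to $10\%$. With $401$ projects, it tends to $10\%$ even for independently randomising members. With sufficiently many projects of suitable value, no equilibrium does appreciably better.

## 5. Related Work

**Sharing effort.** The closest work is [11], which extends [10]. It supplies the model, Proposition 1 and the optimal pure equilibria mentioned above. It determines the pure prices of anarchy and stability for two players. For more players, it gives a tight example in which one budget dominates all the others. We know of no earlier example matching $\rho_n$ for equal budgets, and of no earlier guarantee that improves $\rho_n$ in terms of the number of projects.

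Bachrach, Syrgkanis and Vojnović [2] show that a sharing rule that pays each player at least her marginal contribution guarantees half of the optimum in every CCE. They also give a tight example with concave project values. Thresholded equal sharing does not satisfy their condition. Anshelevich and Hoefer [1] study contributions to two-player projects on a network. In our examples, all the values are linear and all the players have access to every project.

**Background: equilibria and efficiency.** Coarse correlated equilibria are due to Moulin and Vial [8]. The proof of Proposition 1 in [11] uses Roughgarden's smoothness framework [13]. Smoothness bounds need not be tight; see Chandan, Paccagnan and Marden [5]. Theorem 2 is also proved by summing deviation inequalities, but its deviations do not form an optimal profile.

**Background: constructing mixed equilibria.** Obtaining bid distributions from indifference conditions is standard for all-pay auctions [3]. Our single-project game also resembles Silverman's game [6], whose payoffs switch when the ratio of two numbers crosses a threshold.

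Solving each project separately and then coupling the bids to meet the budget is the usual approach to Colonel Blotto games [4, 7, 12]. Perchet, Rigollet and Le Gouic [9] use mixability for this coupling step. We follow that approach, using a theorem of Wang and Wang [14].

## 6. Conclusions and Future Work

For equal budgets and $n\ge3$, the guarantee $\rho_n$ of [11] cannot be raised for coarse correlated equilibria, even if the best one is selected. For $\theta\le1/8$ and many players, it is asymptotically tight for mixed Nash equilibria too. Limiting the number of projects does help: keeping $(m-1)\theta$ below $\delta$ secures a fraction $1-\delta$ of the optimum for any number of players.

Several questions remain. We have not proved tightness for exact equilibria of two players. For $\theta>1/8$, we locate the limiting mixed price of anarchy only between $\theta$ and $\theta(2-\theta)$. Finally, as $\theta\to0$, efficiency of order $\theta$ requires $\Omega(\theta^{-1})$ projects by Theorem 2, whereas our mixed equilibria use $O(\theta^{-2})$. It would be interesting to know how many projects independent players need.

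## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 3

Proposition 1 and Theorem 2 give the lower bound, which also settles $m=1$. Assume $m\ge2$.

We construct CCEs for all large $n$. In each of them, every deviation loses at least a positive amount that does not depend on the deviation. We may therefore add unused projects with sufficiently small coefficients, so it is enough to use *at most* $m$ projects.

All three constructions treat the players symmetrically, and $e$ denotes their expected utility. All error terms are uniform over deviations.

**Case 1: $m\theta\le1$.** Here $\theta\le1/2$. Use $\Gamma(n,k,\alpha)$ with $k=m-1$ and a fixed $\alpha\in(0,\theta/2)$. Fix $\xi\in(0,\theta^2)$.

Let the strategy $x^\circ$ bid $\theta$ on each side project, and let $x^-$ bid $\theta(1-\xi)$ on each. Both put the rest, at least $\theta$, on the main project. Set $\pi=4k/(\alpha\theta n)$, and use two states.

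- In the *normal* state, of probability $1-\pi$, a uniformly random set of $\lceil n/2\rceil$ players play $x^\circ$. The others play $x^-$.
- In the *alarm* state, of probability $\pi$, a uniformly random player bids $1$ on a uniformly random side project. The others play $x^\circ$.

Write $w(y)=y_0+\alpha\sum_{j\ge1}y_j$. Then $w(x^\circ)=1-k\theta(1-\alpha)\ge\theta$, and

$$e\to w(x^\circ)+\tfrac12k\theta\xi(1-\alpha)>w(x^\circ). \tag{3}$$

First consider a deviation $y$ with $y_j>1-\xi$ on some side project $j$. Her other bids are below $\theta^2$ and earn nothing, since every project has an opposing bid of at least $\theta$. At least $n/2$ players share in $j$. She therefore gets at most $2\alpha<\theta$.

Now assume $y_j\le1-\xi$ on every side project. Let $V\le n$ be the welfare after the deviation, so that $\mathbb EV=w(y)+(n-1)e$. Let $V'$ be the total value of the projects in which she shares.

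In the normal state, every opponent shares in every project, so she gets at most $V/n$. In the alarm state, at least $n-2$ opponents share in every project, so she gets at most $V'/(n-1)\le V'/n+1/(n-1)$. Her gain is thus at most

$$\frac{w(y)-e}{n}+\frac\pi{n-1}-\frac1n\,\mathbb E\bigl[(V-V')\mathbf 1_{\mathrm{alarm}}\bigr]. \tag{4}$$

If all her side bids are at least $\theta$, then $w(y)\le w(x^\circ)$. By (3), expression (4) is then $-\Omega(1/n)$.

Otherwise, $y_j<\theta$ for some side project $j$. With probability at least $\pi/(2k)$, an opponent bids $1$ on $j$. This excludes her from a value of at least $\alpha(1+(n-2)\theta)\ge\alpha\theta n$. Hence (4) is at most

$$\frac1n+O(n^{-2})-\frac{\pi\alpha\theta}{2k}=-\frac1n+O(n^{-2}).$$

The distribution is therefore a CCE for large $n$. Letting $\alpha,\xi\to0$ in (3) gives $\limsup_nP\le1-(m-1)\theta$.

If $1/\theta$ is an integer and $m>1/\theta$, the same construction with $1/\theta$ projects gives $\limsup_nP\le\theta$.

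**Case 2: $m\theta>1$, $\theta<1/2$, and $1/\theta$ is not an integer.** Let $k=\lfloor1/\theta\rfloor$, so that $2\le k\le m-1$. Let $r=1-k\theta\in(0,\theta)$. Use $\Gamma(n,k,\alpha)$ with a fixed $\alpha\in(0,1)$.

Assign roles uniformly at random. Each of the $k+1$ projects gets one *leader*, who bids $1$ on it. It also gets $\lceil\sqrt n\,\rceil$ *residents*, who bid $\theta$ on it and nothing elsewhere.

Independently, draw a uniformly random ordered pair $(j^*,j^\circ)$ of distinct side projects. Every remaining player bids $\theta+r$ on $j^*$, nothing on $j^\circ$, and $\theta$ on each of the other $k-1$ projects, including the main one. Then $e\to\theta+\alpha(1-\theta)$.

All positive opposing bids are at least $\theta$. Whenever a deviator shares in a project, she therefore receives its coefficient times the average positive bid. This average is at most $\theta+r+o(1)$ on $j^*$ and at most $\theta+o(1)$ elsewhere.

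Unless she was assigned a leader's role, which has probability $O(1/n)$, she shares only where she bids at least $\theta$. She can do so on at most $k$ projects. If the main project is one of them, she gets at most

$$\theta+\alpha(k-1)\Bigl(\theta+\frac rk\Bigr)+o(1)=e-\frac{\alpha r}k+o(1).$$

Otherwise, she gets at most

$$\alpha k\Bigl(\theta+\frac rk\Bigr)+o(1)=\alpha+o(1)=e-\theta(1-\alpha)+o(1).$$

This is a CCE for large $n$. Letting $\alpha\to0$ gives $\limsup_nP\le\theta$.

**Case 3: $\theta>1/2$.** Fix $C\in(1,2\theta)$, and use $\Gamma(n,1,\alpha)$ with $\alpha=C/((1-\theta)n)$.

Choose two distinct leaders uniformly at random. One bids $1$ on the main project, and the other bids $1$ on the side project. Everyone else bids $\theta$ on the main project and $1-\theta$ on the side project. Then

$$e=\theta+\frac{1-2\theta+C}{n}+O(n^{-2}).$$

Consider a deviation with $y_0\ge\theta$. There are at least $n-1$ positive bids on the main project. All of them share, and all but at most two equal $\theta$. The main project thus pays at most $\theta+2(1-\theta)/(n-1)$.

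Her side bid is at most $1-\theta<\theta$. It earns nothing unless she was the side leader, and in that case it earns at most $\alpha$. Her utility is at most

$$\theta+\frac{2-2\theta}{n}+O(n^{-2})=e-\frac{C-1}n+O(n^{-2}).$$

Now let $y_0<\theta$. The main project pays nothing unless she was its leader, and then it pays at most $1$. The side project has value at most $C+O(1/n)$, and she gets at most half of it unless she was its leader. Her utility is at most $C/2+O(1/n)$, and $C/2<\theta$.

This is a CCE for large $n$, and $e\to\theta$. ∎

### A.2. Proof of Lemma 3

We write the indifference conditions as a fixed point equation, truncate it to obtain a solution, and show that the truncation is inactive for large $n$.

**Step 1: the indifference conditions.** Let $L=\theta^{-2}$ and

$$\mathcal K=\Bigl\{(f,g)\in L^\infty[\theta,1]^2:\ 0\le f,g\le L,\ \int_\theta^1f\le\tfrac14\Bigr\}.$$

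For $(f,g)\in\mathcal K$ and $n-1\ge2L$, define a probability measure $\mu$ as follows. It has mass $a$ at $\theta$. For Borel $E\subseteq(\theta,1)$,

$$\mu(\theta E)=\int_Ef,\qquad\mu(E)=\frac1{n-1}\int_Eg.$$

The remaining mass is at $0$.

Let $D(x)\in[0,1]$ be the expected fraction of the project that a bid $x$ receives against $n-1$ independent bids from $\mu$.

Now take only $n-2$ independent bids from $\mu$. For $u\in[\theta,1]$, let $\Sigma$ be their sum, $K_u$ the number of them that are at least $\theta u$, and $E_u$ the event that none exceeds $u$. Define the positive functions

$$C_1(u)=(n-1)\,\mathbb E\Bigl[\mathbf 1_{E_u}\frac{(1+\theta)u+\Sigma}{(K_u+1)(K_u+2)}\Bigr],\qquad C_2(u)=\mathbb E\Bigl[\mathbf 1_{E_u}\frac{(1+\theta)u+\Sigma}{K_u+2}\Bigr].$$

We claim that for $x\in[\theta,1]$,

$$\begin{aligned}\varphi_\mu(x)-\varphi_\mu(\theta)&=\int_\theta^x\bigl(D(u)+C_1(u)f(u)\bigr)\,du,\\ \varphi_\mu(\theta x)-\varphi_\mu(\theta^2)&=\int_\theta^x\bigl(\theta D(\theta u)+C_2(u)g(u)\bigr)\,du.\end{aligned} \tag{5}$$

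For fixed opposing bids, $\operatorname{sh}$ is piecewise linear in the player's own bid, and its slope is her fraction. This accounts for the terms with $D$. The other terms account for the jumps, no two of which coincide, almost surely.

- While her bid $u$ runs through $[\theta,1]$, she always shares. A jump occurs when one opponent bids $\theta u<\theta$ and none of the other $n-2$ exceeds $u$. The number of sharers then drops from $K_u+2$ to $K_u+1$. Bids equal to $\theta$ still share at $u=1$.
- While her bid $\theta u$ runs through $[\theta^2,\theta]$, it does not affect which opponents share. A jump occurs when the largest opposing bid is $u>\theta$. She then becomes one of $K_u+2$ sharers.

In both cases the total bid is $(1+\theta)u+\Sigma$. Summing over the $n-1$ choices of the distinguished opponent proves (5).

Consequently, $\varphi_\mu(x)-x$ is constant on $[\theta^2,1]$ if $f=\hat f$ and $g=\hat g$, where

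$$\hat f(u)=\frac{1-D(u)}{C_1(u)},\qquad\hat g(u)=\frac{\theta\,(1-D(\theta u))}{C_2(u)}.$$

**Step 2: a truncated fixed point.** Define $\Phi_n:\mathcal K\to\mathcal K$ by

$$\Phi_n(f,g)=\bigl(\gamma\min\{\hat f,L\},\ \min\{\hat g,L\}\bigr),\qquad\gamma=\frac1{\max\{1,\ 4\int_\theta^1\min\{\hat f,L\}\}}.$$

The set $\mathcal K$ is convex, and it is compact and metrisable in the weak* topology.

Suppose that a sequence of pairs converges weak*. The associated measures have uniformly bounded densities with respect to Lebesgue measure plus unit atoms at $0$ and $\theta$, and these densities converge weak*. So do their finite tensor powers, because linear combinations of product functions are dense in $L^1$. Hence $D$, $C_1$ and $C_2$ converge pointwise. By bounded convergence, $\Phi_n$ is weak* continuous.

The Schauder–Tychonoff theorem now gives a fixed point $(f_n,g_n)$. Let $\mu_n$ be its measure.

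**Step 3: the limit.** For $(f,g)\in\mathcal K$, put

$$s(u)=a+\int_u^1f,\qquad G(u)=\exp\Bigl(-\int_u^1g\Bigr),\qquad h=\theta^2s(\theta)+\theta\int_\theta^1s.$$

Thus $s(u)=\mu([\theta u,\theta])$ and $h=\int_{[0,\theta]}y\,d\mu$. We have $a\le s\le1/2$, $G\ge e^{-L}$ and $h\ge\theta a$.

The following estimates are uniform over $\mathcal K$ and $u$. First, $\Pr(E_u)=G(u)+o(1)$. Conditional on $E_u$, the bids remain independent, and their law changes by $O(1/n)$ in total variation. By Hoeffding's inequality, $K_u/n$ and $\Sigma/n$ are within $O(n^{-1/3})$ of $s(u)$ and $h$, except with probability $e^{-\Omega(n^{1/3})}$. The integrands are polynomially bounded, so

$$C_1=\frac{Gh}{s^2}+o(1),\qquad C_2=\frac{Gh}s+o(1).$$

Also $D=o(1)$ on $[\theta^2,1]$, since all the opponents who bid $\theta$ share.

Take any weak* convergent subsequence of $(f_n,g_n)$. From now on, let $f,g,s,G,h$ refer to its limit. The corresponding functions $s_n,G_n$ are equi-Lipschitz and converge pointwise, so they converge uniformly. Therefore, uniformly,

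$$\hat f_n\to\hat f_\infty:=\frac{s^2}{Gh},\qquad\hat g_n\to\hat g_\infty:=\frac{\theta s}{Gh}.$$

By the fixed point equation, $f_n$ and $g_n$ also converge uniformly. Their limits $f,g$ are the truncations of $\hat f_\infty,\hat g_\infty$ described in Step 2. In particular, they are continuous, with $f\le\hat f_\infty$ and $g\le\hat g_\infty$.

Let $R=h/s$. Both $R$ and $G$ are non-decreasing, and the last two inequalities say that

$$GR'\le1,\qquad G'R\le\theta. \tag{6}$$

Using $G(1)=1$ and the definition of $h$,

$$1-G(\theta)\le\frac\theta h\int_\theta^1s=1-\frac{\theta^2}{R(\theta)}. \tag{7}$$

Hence $GR\ge G(\theta)R(\theta)\ge\theta^2$. The first inequality of (6) now gives

$$R(1)\le R(\theta)+\frac{1-\theta}{G(\theta)}\le R(\theta)\Bigl(1+\frac{1-\theta}{\theta^2}\Bigr)\le\frac{R(\theta)}{\theta^2}.$$

Equivalently, $s(\theta)\le a/\theta^2\le1/4$. It follows that

$$\hat f_\infty=\frac s{GR}\le\frac L4,\qquad\hat g_\infty=\frac\theta{GR}\le\frac1\theta<L,\qquad\int_\theta^1f=s(\theta)-a<\frac14.$$

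A scaling factor $\gamma<1$ would force $\int f=1/4$, so $\gamma=1$. All three truncations are thus inactive in the limit, with strict margins. By uniform convergence, they are inactive for all large $n$ in the subsequence.

Moreover, (6) and (7) are equalities. Thus $(GR)'=1+\theta$ and $G(\theta)R(\theta)=\theta^2$, which gives $GR=v$. Then $R'/R=1/v$ and $R(1)=1$, so $R=v^p$. Since $s(1)=a$, we obtain

$$h=a,\qquad s=av^{-p},\qquad f=av^{-p-1}\ge a.$$

This limit does not depend on the subsequence. Along the whole sequence, therefore, $f_n\to f$ uniformly, and $f_n=\hat f_n$ and $g_n=\hat g_n$ for all large $n$.

**Step 4: conclusion.** Put $\xi_n=\|f_n-f\|_\infty/a$. Then $f_n\ge(1-\xi_n)f$. Together with $\mu_n(\{\theta\})=a$ and $\mu_n((\theta,1])=O(1/n)$, this proves part 2.

By Step 1, $\varphi_{\mu_n}(x)-x$ is constant on $[\theta^2,1]$. Also $\varphi_{\mu_n}(0)=0$. The shares in a project add up to the total bid, so symmetry gives

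$$\int\bigl(\varphi_{\mu_n}(x)-x\bigr)\,d\mu_n(x)=0.$$

The constant is therefore zero.

Finally, a bid $x<\theta^2$ earns nothing if some opponent bids $\theta$. By (1), for large $n$,

$$\varphi_{\mu_n}(x)\le(1-a)^{n-1}\frac{nx}\theta\le x.$$

This proves part 1. ∎

### A.3. Proof of Lemma 4

For the first assertion, draw independent numbers from $\lambda/|\lambda|$ until their sum exceeds $1-\theta$. The final sum is at most $1$. By Wald's identity, the expected counting measure is a multiple $\psi\lambda$ of $\lambda$. By (2), $\psi$ is the expected sum, so $1-\theta\le\psi\le1$.

For the second assertion, we use the following result.

> **Theorem** (Wang and Wang [14]). Let $j\ge2$, and let $Q$ be a probability distribution on $[a_0,b_0]$ with a non-increasing density and mean at least $a_0+(b_0-a_0)/j$. Then there are $j$ random variables, each with law $Q$, whose sum is almost surely constant.

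Assume $\theta\le1/8$. Since $\ln(1/\theta)>2$,

$$2q\ln\frac1\theta\ge\frac{4\theta}{1+\theta}\ge\frac{3\theta}{1-\theta}\ge-3\ln(1-\theta),$$

and hence

$$\theta^{2q}\le(1-\theta)^3. \tag{8}$$

Every list will contain one entry $\theta$, which accounts for the atom of $\lambda$. Let $\lambda_0$ be the rest of $\lambda$. It has a decreasing density $d$, mass $M=\theta^{-2p}-1>2$ and first moment $1-\theta$. We realise it by lists of sum exactly $1-\theta$ and length $r=\lfloor M\rfloor$ or $r+1$.

**Splitting the density.** Let $y_c=\theta^2(1+2q)<\theta$. Write $\lambda_0=\lambda_-+\lambda_+$, where the two parts have the non-increasing densities $(d-d(y_c))^+$ and $\min\{d,d(y_c)\}$. Let $m_-$ and $m_+$ be their means after normalisation, and let $\bar m=(1-\theta)/M$.

In the variable $\zeta$ given by $y=\theta^2(1+q\zeta)$, we have $\lambda([y,\theta])=\theta^{-2p}(1+\zeta)^{-p}$, and $y_c$ corresponds to $\zeta=2$. Hence

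$$\ell:=|\lambda_-|=\theta^{-2p}\Bigl(1-3^{-p}\bigl(1+\tfrac{2p}3\bigr)\Bigr)\ge\frac{\theta^{-2p}}3\ge\frac1\theta.$$

Here we used $8/9\le p<1$, which gives $3^{-p}<2/5$ and $\theta^{1-2p}\ge8^{7/9}>3$.

The mean $m_-$ is at most the midpoint of $[\theta^2,y_c]$, so $m_-\le\theta^2(1+q)\le\theta^2/(1-\theta)$. By (8),

$$\frac{1-\theta}{M+1}=(1-\theta)\,\theta^{2-2q}\ge\frac{\theta^2}{(1-\theta)^2}.$$

Consequently, $m_-<(1-\theta)/(r+1)$ and $m_-\le(1-\theta)\bar m$. It follows that

$$m_+=\bar m+\frac{\ell(\bar m-m_-)}{M-\ell}\ge\bar m+\frac{\bar m}{M-1}=\frac{1-\theta}{M-1}\ge\frac{1-\theta}r.$$

For each $j\in\{r,r+1\}$, some mixture $Q_j$ of the normalised measures $\lambda_-$ and $\lambda_+$ therefore has mean $(1-\theta)/j$. With $\beta=M-r$,

$$\lambda_0=(1-\beta)\,r\,Q_r+\beta\,(r+1)\,Q_{r+1}. \tag{9}$$

Indeed, both sides are linear combinations of $\lambda_-$ and $\lambda_+$ with the same mass and first moment, and $m_-\ne m_+$.

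**Forming the lists.** Each $Q_j$ has a non-increasing density on $[\theta^2,\theta]$. Since $j\le M+1$, inequality (8) gives

$$j\theta^2+(\theta-\theta^2)\le\theta^{2q}+\theta-\theta^2\le(1-\theta)^2+\theta-\theta^2=1-\theta.$$

This is the mean condition of Wang and Wang. There is thus a random list of $j$ entries, each with law $Q_j$, whose sum is $1-\theta$.

Choose $j=r$ with probability $1-\beta$ and $j=r+1$ otherwise, and append the entry $\theta$. The resulting list has sum $1$, and by (9) its expected counting measure is $\lambda$. ∎
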